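\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sort}[1]{{\downarrow}(#1)}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Stable Sorting-Based Embeddings from Almost Linearly Many Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sorting-based embedding represents $n$ unordered points in $\R^d$ by the sorted values of $D$ linear projections. Injectivity requires about $d\log n$ projections, and hardly more than that suffice. Stability has been much more expensive: Dym, Wellershoff, Tsoukanis, Levy and Balan use about $n^2d$ projections to obtain distortion about $n^2$. We show that $D=(n+d)(\log n)^{O(1/\varepsilon)}$ Gaussian projections give distortion $O(n^{3/2+\varepsilon})$, independently of $d$. This improves both parameters. For $d\ge n$, the number of projections is within a polylogarithmic factor of what injectivity alone requires. With respect to the $1$-Wasserstein distance, the same embedding has distortion $O(n^{1+\varepsilon})$. We also show that, in high dimension, every choice of $D$ projections has distortion $\Omega(nd^2/D^2)$ in both metrics. Hence the exponent $1$ is optimal for the $1$-Wasserstein distance when $d\geq n$ and $D/d$ is polylogarithmic in $n$.
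\end{abstract}

\section{Introduction}

Let the symmetric group $S_n$ permute the rows of the matrices $X\in\R^{n\times d}$. A matrix $A\in\R^{d\times D}$ with columns $a_1,\dots,a_D$ defines the invariant map
\[
\beta_A(X):=\begin{pmatrix}\sort{Xa_1}&\cdots&\sort{Xa_D}\end{pmatrix}\in\R^{n\times D},
\]
where $\downarrow$ sorts a vector in non-decreasing order. This map was proposed in \cite{BHS} for learning on graphs and multisets. One would like it to have three properties.
\begin{enumerate}
\item \emph{Orbit separation.} Different orbits have different images.
\item \emph{Small distortion.} Distances between orbits are preserved up to a factor that is a small power of $n$ and does not depend on $d$.
\item \emph{Few projections.} $D$ is small, since both the output size and the cost of evaluation are proportional to it.
\end{enumerate}
The first and third properties are known to be compatible, and so are the first and second. Our goal is to obtain all three at once.

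\subsection{Notation}

We write $[m]=\{1,\dots,m\}$. The Euclidean norm of a vector is $\abs{\cdot}$, the entrywise $\ell_q$ norm of a vector or matrix is $\norm{\cdot}_q$, and $\sigma_1$ is the largest singular value. For a subspace $U$, the orthogonal projection onto $U$ is $\Pi_U$, and $\dist(v,U)=\abs{v-\Pi_Uv}$. The symbol $\E_k$ is the average over $k\in[D]$. The relations $\lesssim$ and $\asymp$, and the letters $C,C_1,C_2,\dots$, refer to absolute constants.

\subsection{Preliminaries and Roadmap}

For $q\in\{1,2\}$ and matrices $X,Y$ with rows $x_i,y_i$, let
\[
\dist_q(X,Y):=\min_{\sigma\in S_n}\Bigl(\sum_{i=1}^n\abs{x_i-y_{\sigma(i)}}^q\Bigr)^{1/q}.
\]
The \emph{$q$-distortion} of $\beta_A$ is the least ratio $c_+/c_-$ for which
\[
c_-\dist_q(X,Y)\le\norm{\beta_A(X)-\beta_A(Y)}_q\le c_+\dist_q(X,Y)\qquad\text{for all }X,Y.
\]
The case $q=2$ is the Frobenius distortion, for which Dym, Wellershoff, Tsoukanis, Levy and Balan proved the following.

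\begin{theorem}[{\cite[Theorems 5, 14, 15 and 18]{DWTLB}}]\label{thm:known}
Let $d\ge2$.
\begin{enumerate}
\item If $D\le(d-1)\log_2n$, then no $\beta_A$ separates orbits.
\item With high probability, a Gaussian matrix with $D\gtrsim n^4d$ columns has $2$-distortion $O(n^2)$. For columns drawn from the unit sphere, $D\gtrsim n^2d\log(nd)$ gives the same bound up to a logarithmic factor.
\item Every $\beta_A$ has $2$-distortion $\Omega(\sqrt n)$.
\end{enumerate}
\end{theorem}

Item 1 is nearly sharp. Building on \cite{MPS,HS}, Lester and S\o rensen \cite{LS} showed that $O(d\log n\log\log n)$ generic columns separate orbits. Such a map has finite distortion \cite{BHS}, but the argument is algebraic and gives no bound on it. A factor of about $n^2$ thus separates the number of columns known to give injectivity from the number used in item 2.

The proof of item 2 discards every column that is almost orthogonal to some difference $x_i-y_j$. This cannot work when $D\le n(d-1)$, because the differences $x_i-y_i$ can then be chosen so that no column remains. A direct union bound meets the same barrier, since a pair $(X,Y)$ has $2nd$ degrees of freedom.

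We proceed in two steps. In Section~\ref{ssec:upper} we allow each column to be almost orthogonal to many differences, and only bound the size of a \emph{matching} formed by such pairs. This is enough to match the rows of $X$ and $Y$ in stages, each of which handles all but a small fraction of the remaining rows. In Section~\ref{ssec:construct} we prove the matching bound for Gaussian matrices. The differences initially span a subspace of dimension up to $2n$. We repeatedly replace it by a much smaller subspace, until a union bound becomes affordable.

\subsection{Main Results}

\begin{table}
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
Columns $D$ & $2$-distortion & $1$-distortion & Source\\\hline
$O(d\log n\log\log n)$, generic & finite & finite & \cite{LS,BHS}\\
$O(n^2d\log(nd))$, random & $\widetilde O(n^2)$ & -- & \cite{DWTLB}\\
$(n+d)(\log n)^{O(1/\varepsilon)}$, random & $O(n^{3/2+\varepsilon})$ & $O(n^{1+\varepsilon})$ & Thm.~\ref{thm:main}\\\hline
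any matrix & $\Omega(\sqrt n)$ & -- & \cite{DWTLB}\\
any matrix, $d\ge2\log_2(8n)$ & $\Omega(nd^2/D^2)$ & $\Omega(nd^2/D^2)$ & Thm.~\ref{thm:lower}\\\hline
\end{tabular}
\caption{Upper and lower bounds on the distortion of $\beta_A$.}\label{tab}
\end{table}

Table~\ref{tab} compares the following results with earlier work.
\begin{enumerate}
\item A Gaussian matrix with $D=(n+d)(\log n)^{O(1/\varepsilon)}$ columns has $2$-distortion $O(n^{3/2+\varepsilon})$ and $1$-distortion $O(n^{1+\varepsilon})$ with high probability (Theorem~\ref{thm:main}). When $d\ge n$, this $D$ is optimal up to a power of $\log n$, by Theorem~\ref{thm:known}.
\item If $d\ge2\log_2(8n)$, every matrix has $1$- and $2$-distortion $\Omega(nd^2/D^2)$ (Theorem~\ref{thm:lower}).
\end{enumerate}
For $d\ge n$ and $D/d$ polylogarithmic in $n$, the infimum of the attainable exponents of the $1$-distortion is therefore exactly $1$. For the $2$-distortion we place it between $1$ and $3/2$ but do not determine it.

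\subsection{Related Work}

\paragraph{Wasserstein distances.}
Up to normalization, $\dist_q$ is the $q$-Wasserstein distance between two empirical measures, and $\norm{\beta_A(X)-\beta_A(Y)}_q$ is a sliced Wasserstein distance with $D$ slices. Comparisons that depend on the number of atoms were given in \cite{CCO} for the plane and in \cite{Wei} for general $d$. For H\"older comparisons between arbitrary measures, see \cite{NWS} and the references there. The question of norms other than the Frobenius norm is raised in the conclusions of \cite{DWTLB}.

\paragraph{List recovery.}
Orbit separation is a real analogue of list recovery for linear codes, a connection used in \cite{LS}. Our passage to smaller subspaces was suggested by the treatment of random linear codes in \cite{LMS,BCDZ}, where the relevant obstructions are ranks of constraints inside subspaces. Those arguments concern exact equalities over large finite fields. Here the equalities are approximate, and the main task is to keep the total loss of precision small.

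\paragraph{Other borrowed ideas.}
We follow \cite{DWTLB} in deriving the distortion bound from a deterministic property of $A$. There, the property is the projective uniformity of \cite{CIMP}. The pair counting in Lemma~\ref{lem:far} is modelled on Kaufman's proof of Marstrand's projection theorem \cite{Kau}. Lemma~\ref{lem:hubs} is due to Thorup and Zwick \cite{TZ}. Log-determinant potentials, as in Lemma~\ref{lem:common}, are familiar from the theory of Brascamp--Lieb inequalities.

\section{Lipschitz Distortion Bounds}

In Sections~\ref{ssec:upper} and~\ref{ssec:construct} we fix an integer $g\ge18$ and assume that $n$ is sufficiently large in terms of $g$. We put
\[
\ell:=\lceil\log_2n\rceil,\qquad G:=\ell^g,\qquad K:=G^3,\qquad\alpha:=2/g .
\]
Thus $\ell$ exceeds any absolute constant, while any fixed power of $K$ is smaller than $n^{1/g}$. Both sections use the following lemma, whose short proof is recalled in Appendix~\ref{app:hubs}.

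\begin{lemma}[\cite{TZ}]\label{lem:hubs}
For points $p_1,\dots,p_m\in\R^d$ with $m\le n^3$, not necessarily distinct, there are sets $H(i)\subset[m]$ with $\sum_i\abs{H(i)}\le7\ell m$ and the following property. For all $i,j$, some $w\in H(i)\cap H(j)$ satisfies
\[
\abs{p_i-p_w}+\abs{p_j-p_w}\le7\ell\abs{p_i-p_j}.
\]
\end{lemma}

\subsection{Upper Distortion Bounds Based on Matching Uniformity}\label{ssec:upper}

Call a list $p_1,\dots,p_m\in\R^d$ \emph{admissible} if $m\le n^3$ and it contains at most $2n$ distinct points. For $\eta>0$, let $\nu_k(\eta)$ be the largest number of disjoint pairs $\{i,j\}\subset[m]$ with
\[
p_i\ne p_j\qquad\text{and}\qquad\abs{a_k^\top(p_i-p_j)}\le\eta\abs{p_i-p_j}.
\]
We say that $A$ is \emph{matching uniform} if it satisfies two conditions.
\begin{itemize}
\item[(U1)] For all $v\in\R^d$ and $t\ge1$, at most $D/(K^2t)$ columns have $\abs{a_k^\top v}>t\ell\abs v$.
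\item[(U2)] For every admissible list and every $\eta>0$,
\[
\E_k\,\nu_k(\eta)\le\ell^2\eta\,m^{2+\alpha}+m/K .
\]
\end{itemize}
A Gaussian direction chosen independently of the list has $O(\eta m^2)$ such pairs in expectation. So (U2) says that a list chosen with knowledge of $A$ does little better than chance, apart from a $1/K$ fraction of its points.

\begin{theorem}\label{thm:blueprint}
Let $A$ be matching uniform. Then, for all $X,Y\in\R^{n\times d}$, at least half of the columns satisfy
\[
\norm{\sort{Xa_k}-\sort{Ya_k}}_1\ge n^{-1-16/g}\dist_1(X,Y).
\]
\end{theorem}

The difficulty is that $\dist_1(X,Y)$ may come from a single row, about which (U2) says nothing. We will remove matched rows in stages and use weights to record the errors that this causes.

Let $P$ be the set of the $2n$ labelled rows of $X$ and $Y$. Consider a weight $b:P\to\{1,2,\dots\}$ with total $B\le n^3$, and place $b(p)$ \emph{tokens} at each row $p$. The \emph{blocks} of column $k$ are the connected components of
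\[
\bigcup_{p\in P}\bigl[a_k^\top p-b(p)^{1+\alpha},\ a_k^\top p+b(p)^{1+\alpha}\bigr].
\]
A row or token belongs to the block that contains its projection. A block with $s$ tokens has length at most $2s^{1+\alpha}$.

Put $\gamma:=1/(1+\alpha)$ and $\vartheta:=1/(\ell^7G)$. Let $R(p)$ be the largest $R$ such that the closed ball of radius $R$ about $p$ contains at least $\vartheta R^\gamma$ tokens. Then
\begin{equation}\label{eq:R}
1\le R(p)\le(B/\vartheta)^{1+\alpha}.
\end{equation}

\begin{lemma}\label{lem:far}
Assume (U2). Among the tokens in the block of $p$ in column $k$, let $f_k(p)$ be the fraction at distance more than $R(p)$ from $p$. Then
\[
\E_k\sum_{p\in P}b(p)f_k(p)\lesssim\frac{B}{\ell G}.
\]
\end{lemma}

\begin{proof}
Call a pair of tokens $\{x,y\}$ \emph{far} if $\abs{x-y}>\min\{R(x),R(y)\}$. Let $\rho_*$ be the least power of two that is at least $(B/\vartheta)^{1+\alpha}$. For $\rho=2,4,\dots,\rho_*$, class $\rho$ consists of the far pairs with $\rho/2<\abs{x-y}\le\rho$. The remaining far pairs form class $\rho=2\rho_*$, and they also satisfy $\abs{x-y}>\rho/2$. There are $O(\ell)$ classes.

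For each class, we claim that there are sets of tokens $\mathcal C$ such that every pair in the class lies in one of them, and
\begin{equation}\label{eq:cover}
\abs{\mathcal C}\le14\ell\vartheta\rho^\gamma,\qquad\sum_{\mathcal C}\abs{\mathcal C}\le7\ell B .
\end{equation}
For the last class, take the set of all tokens. For the others, apply Lemma~\ref{lem:hubs} to the tokens and form the sets $\{x:w\in H(x),\ \abs{x-w}\le7\ell\rho\}$. Keep those that contain a token $x$ with $R(x)<\rho$. Such a set lies within distance $14\ell\rho>R(x)$ of $x$, so the maximality of $R(x)$ gives \eqref{eq:cover}.

Fix $\rho$, $\mathcal C$ and a power of two $s\le B$. Let $N_k$ count the pairs of class $\rho$ in $\mathcal C$ that lie in a common block of column $k$ having between $s$ and $2s-1$ tokens in total. We will show that
\begin{equation}\label{eq:Nk}
\E_kN_k/s\lesssim\ell^3\vartheta\abs{\mathcal C}.
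\end{equation}
The sum in the lemma is at most $\sum_{\rho,s,\mathcal C}2N_k/s$. By \eqref{eq:cover} and \eqref{eq:Nk}, its average is then $O(\ell^6\vartheta B)$, as required.

Every counted pair satisfies $\abs{a_k^\top(x-y)}\le\eta\abs{x-y}$ with $\eta:=4(2s)^{1+\alpha}/\rho$. By \eqref{eq:cover},
\[
\mu:=\abs{\mathcal C}/(2s)\lesssim\ell\vartheta\eta^{-\gamma}.
\]
If $\eta>1$, the trivial bound $N_k/s\le\mu\abs{\mathcal C}$ proves \eqref{eq:Nk}.

If $\eta\le1$, sample each token of $\mathcal C$ independently with probability $1/(2s)$. The sample is an admissible list, whose size $m$ has mean $\mu$. A counted pair is exactly the set of sampled tokens in its block with probability at least
\[
(2s)^{-2}\bigl(1-1/(2s)\bigr)^{2s}\ge1/(16s^2).
\]
The pairs for which this happens are disjoint. Conditioning on two sampled tokens and using Jensen's inequality gives $\E[m(m-1)m^\alpha]\le\mu^2(2+\mu)^\alpha$. Hence (U2) yields
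\[
\frac{\E_kN_k}{16s^2}\le\E\bigl[\ell^2\eta m^{2+\alpha}\mathbf 1_{m\ge2}+m/K\bigr]\lesssim\mu\bigl(\ell^2\eta(\mu+\mu^{1+\alpha})+1/K\bigr).
\]
Now $\eta\mu\lesssim\ell\vartheta$, $\eta\mu^{1+\alpha}\lesssim(\ell\vartheta)^{1+\alpha}\le\ell\vartheta$, and $1/K\le\vartheta$. This proves \eqref{eq:Nk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blueprint}]
Suppose the conclusion fails. After scaling, $\dist_1(X,Y)=n^{2+16/g}$, and more than half of the columns satisfy $\norm{\sort{Xa_k}-\sort{Ya_k}}_1<n$. Call these columns \emph{quiet}. We will match the rows of $X$ to those of $Y$ at total cost less than $n^{2+16/g}$.

Put $M_j:=n/G^j$. We run stages $j=0,1,\dots$ as long as $M_j\ge1$, so there are at most $\ell$ stages. At the start of stage $j$ we have a partial matching that leaves at most $M_j$ rows of $X$ unmatched. We also have a weight $b_j$, with total $B_j$, such that:
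\begin{itemize}
\item[(a)] $B_j\le2n\ell G\,(\ell^9G)^j$, and $b_j(p)\ge\ell G^{j+1}$ for all $p\in P$;
\item[(b)] each pair $(x,y)$ matched in a stage $i<j$ has a \emph{centre} $c\in P$ with
\[
b_j(c)^{1+\alpha}\ge G^{j-i-1}\ell\max\{\abs{x-c},\abs{y-c}\}.
\]
\end{itemize}
We begin with the empty matching and $b_0\equiv\ell G$.

\emph{Choosing a column.} Obtain $b$ from $b_j$ by adding $\lceil B_j/M_j\rceil$ at each unmatched row of $X$ or $Y$. The total $B$ of $b$ is at most $4B_j$, so every unmatched row has weight at least $B/(4M_j)$. Since $G^j\le n$ and $\ell^{9j}\le n^{9/g}$,
\begin{equation}\label{eq:B}
B\le B/\vartheta\le8\ell^8G^2\,n^{1+9/g}G^j\le n^3 .
\end{equation}
We use the blocks and radii defined by $b$. Call a pair of rows \emph{split} in column $k$ if its rows lie in different blocks. We count three kinds of exception.

First, sorting pairs the rows of $X$ with those of $Y$. By (a), the projections of a split pair differ by more than $\ell G^{j+1}$. In a quiet column, at most $M_{j+1}/\ell$ sorted pairs are therefore split.

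Second, a pair matched in stage $i<j$ is split only if one of its rows projects outside the interval of its centre. By (b) and (U1), the average number of these split pairs is at most
\[
\sum_{i<j}\frac{2M_i}{K^2G^{j-i-1}}=\frac{2jG^2}{K^2}M_{j+1}\le\frac{M_{j+1}}{\ell}.
\]

Third, choose a uniformly random token in each block as its \emph{leader}. Call an unmatched row $p$ \emph{lost} if the leader of its block is at distance more than $R(p)$ from $p$. By Lemma~\ref{lem:far}, the expected number of lost rows, averaged over $k$, is at most
\[
\frac{4M_j}{B}\,\E_k\sum_pb(p)f_k(p)\lesssim\frac{M_{j+1}}{\ell}.
\]
Restricting to quiet columns at most doubles these averages. We can therefore fix a quiet column and leaders for which the three counts sum to at most $M_{j+1}$.

\emph{Extending the matching.} Within each block, match as many as possible of the unmatched rows of $X$ and $Y$ that are not lost. To count what is left, add up the excess of $X$-rows over $Y$-rows across the blocks where it is positive. For the full set $P$, this sum is at most the number of split sorted pairs. Deleting an unsplit matched pair leaves it unchanged. Deleting a split matched pair or a lost row of $Y$ raises it by at most one. Deleting a lost row of $X$ does not raise it, but that row stays unmatched. Thus at most $M_{j+1}$ rows of $X$ remain unmatched. The rows of each new pair share a leader, so
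\begin{equation}\label{eq:new}
\abs{x-y}\le R(x)+R(y).
\end{equation}

\emph{Updating the weight.} Go through the rows in order of decreasing $R$. Select a row $c$ if its ball of radius $R(c)$ is disjoint from those already selected. The selected rows satisfy $\sum_cR(c)^\gamma\le B/\vartheta$. For a new pair with, say, $R(x)\ge R(y)$, some selected $c$ has $R(c)\ge R(x)$ and $\abs{x-c}\le2R(c)$. By \eqref{eq:new}, both rows lie within $4R(c)$ of $c$, and we make $c$ their centre.

Obtain $b_{j+1}$ from $Gb_j$ by adding $\lceil(4\ell R(c))^\gamma\rceil\le5\ell R(c)^\gamma$ at each selected $c$. Then (b) holds for both old and new pairs. So does (a), because
\[
B_{j+1}\le GB_j+5\ell B/\vartheta\le(1+20\ell^8)GB_j\le\ell^9GB_j .
\]

\emph{The cost.} After the last stage, every row is matched. By \eqref{eq:R}, \eqref{eq:B} and \eqref{eq:new}, the pairs of stage $j$ have total length at most
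\[
2M_j(B/\vartheta)^{1+\alpha}\le2M_j(B/\vartheta)\,n^{3\alpha}\le16\ell^8G^2\,n^{2+15/g}.
\]
Summing over at most $\ell$ stages gives less than $n^{2+16/g}$, a contradiction.
\end{proof}

\subsection{Constructing Matching Uniform Matrices}\label{ssec:construct}

\begin{proposition}\label{prop:gauss}
Let $A\in\R^{d\times D}$ have independent standard normal entries, with $D\ge(n+d)K^9$. With probability at least $1-e^{-(n+d)}$, the matrix $A$ is matching uniform and $\sigma_1(A)\le2\sqrt D$.
\end{proposition}

We work with fractional matchings. For a set $\mathcal E$ of pairs in $[m]$ and positive capacities $c=(c_e)_{e\in\mathcal E}$, put
\[
\Phi(c):=\max\Bigl\{\sum_ez_e:\ 0\le z_e\le c_e,\ \ \sum_{e\ni i}z_e\le1\text{ for all }i\in[m]\Bigr\}.
\]
This function is concave and non-decreasing, and $\Phi(c)\le\min\{m/2,\sum_ec_e\}$.

Given an admissible list, let $\mathcal E$ consist of the pairs $e=\{i,j\}$, $i<j$, with $p_i\ne p_j$. Write $\hat e:=(p_i-p_j)/\abs{p_i-p_j}$. For $\eta,\theta>0$ and subspaces $W\subset U\subset\R^d$, define
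\[
\delta_e(k,U,W):=\eta+\abs{a_k^\top\Pi_U\hat e}+\dist(\hat e,W),\qquad
\Psi(\theta,U):=\E_k\,\Phi\Bigl(\frac{\theta}{\delta(k,U,U)}\Bigr),
\]
where the quotient is taken for each $e$. If $U$ contains every $\hat e$, then each pair counted by $\nu_k(\eta)$ has capacity at least $1$ when $\theta=2\eta$. Hence
\begin{equation}\label{eq:start}
\E_k\nu_k(\eta)\le\Psi(2\eta,U).
\end{equation}

We will divide $\dim U$ by $K$ while multiplying $\theta$ by only $\ell^5$. Lemmas~\ref{lem:predict} and~\ref{lem:uniform} find a small subspace $W_k$ for each column. Lemma~\ref{lem:common} then replaces these by a single subspace.

\begin{lemma}\label{lem:predict}
Let $\mathcal E$ be a set of pairs in $[m]$, with $m\le n^3$. Fix $\theta>0$, numbers $s_e\ge n^{-10}$, and vectors $v_e\in\R^u$ with $\abs{v_e}\le2$. Put
\[
\Delta_e(\zeta,W):=s_e+\abs{\zeta^\top v_e}+\dist(v_e,W).
\]
For a suitable absolute constant $C_1$, let $w(\zeta)$ be the least dimension of a subspace $W$, spanned by some of the $v_e$, such that
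\begin{equation}\label{eq:predict}
\Phi\bigl(C_1\ell^2\theta/\Delta(\zeta,W)\bigr)\ge\Phi\bigl(\theta/\Delta(\zeta,\R^u)\bigr).
\end{equation}
If $\zeta\in\R^u$ is standard Gaussian, then $\E\,2^{w(\zeta)}\le2$.
\end{lemma}

\begin{proof}
For a standard normal variable $\xi$ and numbers $s>0$, $r\ge0$, $t\in\R$,
\begin{equation}\label{eq:ratio}
\E\,\frac{s+\abs t+r}{s+\abs{t+r\xi}}\le3+2\ln(1+r/s).
\end{equation}
Indeed, the ratio is at most $1+r(1+\abs\xi)/(s+\abs{t+r\xi})$. The normal density multiplied by $1+\abs\xi$ is at most $1$ and has integral at most $2$. Integrating separately over $\abs{t+r\xi}\le r$ and its complement gives \eqref{eq:ratio}.

Let $c_e:=\theta/\Delta_e(\zeta,\R^u)$. For a subspace $W$, define capacities that depend only on $\Pi_W\zeta$:
\[
c_e^W:=\frac{C\ell\theta}{s_e+\abs{\zeta^\top\Pi_Wv_e}+\dist(v_e,W)} .
\]
By \eqref{eq:ratio}, we may choose $C$ so that $\E[c_e/c_e^W\mid\Pi_W\zeta]\le1/8$. Let $I_e^W$ be the indicator of the event
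\[
\abs{\zeta^\top(v_e-\Pi_Wv_e)}>\ell\dist(v_e,W).
\]
Then $\E[\sum_eI_e^W\mid\Pi_W\zeta]\le2n^6e^{-\ell^2/2}\le1/8$. Call $W$ \emph{adequate} if $\Phi(c^W)\ge\Phi(c)$ and all $I_e^W$ vanish. An adequate subspace satisfies \eqref{eq:predict} with $C_1=2C$.

By linear programming duality, there are $\lambda_e\ge0$ such that
\[
\Phi(c')\le\Phi(c^W)+\sum_e\lambda_e(c'_e-c^W_e)\qquad\text{for all }c'.
\]
We take them from the first optimal dual vertex in a fixed order, so that they are functions of $\Pi_W\zeta$. Let $\pi^W$ be the probability vector proportional to $(\lambda_ec_e^W)_e$, or the zero vector if $\lambda=0$. If $\Phi(c)>\Phi(c^W)$, then $\sum_e\pi_e^Wc_e/c_e^W>1$. Consequently, the variables
\[
F_e^W:=\pi_e^Wc_e/c_e^W+I_e^W\ge0
\]
have three properties:
\begin{itemize}
\item $F_e^W$ depends only on the projection of $\zeta$ onto $W+\R v_e$;
\item $\E[\sum_eF_e^W\mid\Pi_W\zeta]\le1/4$;
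\item $\sum_eF_e^W\ge1$ whenever $W$ is not adequate.
\end{itemize}
Consider
\[
Z_j:=\sum_{e_1,\dots,e_j\in\mathcal E}\ \prod_{i=1}^jF_{e_i}^{W_{i-1}},\qquad W_i:=\operatorname{span}\{v_{e_1},\dots,v_{e_i}\}.
\]
For fixed $e_1,\dots,e_{j-1}$, the first $j-1$ factors are functions of $\Pi_{W_{j-1}}\zeta$. Hence $\E Z_j\le\frac14\E Z_{j-1}\le4^{-j}$. If $w(\zeta)\ge j$, none of the subspaces $W_{i-1}$ is adequate. Summing successively over $e_j,\dots,e_1$ then gives $Z_j\ge1$. Thus $\mathbb P\{w(\zeta)\ge j\}\le4^{-j}$, which implies the claim.
\end{proof}

We next make this statement uniform over lists and subspaces. The union bound has about $(n+d)\dim U$ parameters, which may be far more than $D$. Because of the exponential moment, this only raises the average dimension of the $W_k$.

\begin{lemma}\label{lem:uniform}
Let $A$ be as in Proposition~\ref{prop:gauss}. With probability at least $1-2e^{-2(n+d)}$, we have $\sigma_1(A)\le2\sqrt D$, and the following hold for all admissible lists, all powers of two $\eta\in[n^{-10},1]$ and $\theta\in[n^{-10},n^{10}]$, and all subspaces $U$ of dimension $u\le2n$.
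\begin{enumerate}
\item There are subspaces $W_k\subset U$ with $\E_k\dim W_k\le1+u/K^4$ and
\[
\E_k\,\Phi\bigl(C_2\ell^2\theta/\delta(k,U,W_k)\bigr)\ge\Psi(\theta,U)-m/K^2 .
\]
\item If $u\le K^4$, then $\Psi(\theta,U)\le C_2\ell\theta m^2+m/K^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the facts listed in Appendix~\ref{app:tools}. By (F1), the bound on $\sigma_1(A)$ fails with probability at most $e^{-D/8}$. Both statements are immediate for $u=0$, so let $u\ge1$.

\emph{Discretizing the subspace.} Let $Q\in\R^{d\times u}$ have orthonormal columns spanning $U$. Choose $Q'$, also with orthonormal columns, within operator distance $n^{-12}$ of $Q$, from a fixed net of size at most $(3n^{12})^{du}$. Put $\zeta_k:=Q'^\top a_k$. If $\sigma_1(A)\le2\sqrt D$, then
\[
\E_k\abs{\zeta_k-Q^\top a_k}^2\le8n^{-23},\qquad\E_k\abs{\zeta_k}^2\le8n .
\]
Call $k$ \emph{regular} if $\abs{\zeta_k-Q^\top a_k}\le n^{-10}$ and $\abs{\zeta_k}\le n$. At most $9D/n$ columns are irregular, and they contribute at most $m/(2K^2)$ to $\Psi(\theta,U)$.

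\emph{Discretizing the list.} By (F2), there are points $p_i',p_i''\in\R^{O(\ell)}$ such that
\begin{gather*}
\abs{p_i-p_j}\le\abs{p_i'-p_j'}\le2\abs{p_i-p_j},\\
\dist(p_i-p_j,U)\le\abs{p_i''-p_j''}\le2\dist(p_i-p_j,U).
\end{gather*}
Let $\operatorname{rd}$ round each coordinate down to a multiple of $n^{-12}$. For $e=\{i,j\}\in\mathcal E$, put
\[
v_e:=\operatorname{rd}\frac{Q^\top(p_i-p_j)}{\abs{p_i'-p_j'}},\qquad
s_e:=\eta+\operatorname{rd}\frac{\abs{p_i''-p_j''}}{\abs{p_i'-p_j'}} .
\]
These satisfy the hypotheses of Lemma~\ref{lem:predict}, and $s_e+\abs{v_e}\gtrsim1$. For regular $k$ and every subspace $W\subset\R^u$,
\begin{equation}\label{eq:compare}
C_3^{-1}\delta_e(k,U,QW)\le\Delta_e(\zeta_k,W)\le C_3\,\delta_e(k,U,QW).
\end{equation}
To see this, use $\dist(\hat e,QW)^2=\dist(\hat e,U)^2+\dist(Q^\top\hat e,W)^2$. The auxiliary points change each term by a factor of at most $2$. Rounding moves $v_e$ by at most $n^{-11}$. Hence rounding and replacing $Q^\top a_k$ by $\zeta_k$ cause an additive error $O(\eta)$, and both $\delta_e$ and $\Delta_e$ are at least $\eta$.

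\emph{Counting.} We may order the list so that equal points are consecutive. There are then at most $(n^3+1)^{2n}$ patterns of multiplicities. Fix one, and regard the coordinates of $Q^\top p_i$, $p_i'$ and $p_i''$, for the at most $2n$ distinct points, as $O(n(u+\ell))$ real variables. Each comparison of a quotient above with a multiple of $n^{-12}$ is decided by the signs of at most two polynomials of degree at most two. There are $n^{O(1)}$ comparisons. By (F3), the number of possible data $(Q',\eta,\theta,m,\mathcal E,v,s)$ is at most $e^{T_u}$, where
\[
T_u:=C(n+d)u\ell^2 .
\]

\emph{The union bound.} For fixed data, the $\zeta_k$ are independent standard Gaussian vectors. Apply Lemma~\ref{lem:predict} with $C_3\theta$ in place of $\theta$. By Markov's inequality for $\prod_k2^{w(\zeta_k)}$, we have
\[
\E_kw(\zeta_k)\le1+4T_u/D\le1+u/K^4
\]
except with probability $e^{-2T_u}$. By \eqref{eq:ratio} with $t=0$, the variable $\Phi(C_3\theta/\Delta(\zeta_k,\R^u))$ has mean $O(\ell\theta m^2)$. It lies in $[0,m/2]$. By Hoeffding's inequality, its average over $k$ exceeds its mean by more than $m/(2K^2)$ with probability at most $e^{-2D/K^4}$. This is at most $e^{-2T_u}$ when $u\le K^4$.

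Over all data, the failure probability is at most $\sum_{u\ge1}2e^{-T_u}\le e^{-2(n+d)}$. Both statements now follow from \eqref{eq:compare}. For regular $k$ we take $W_k=QW$, with $W$ from Lemma~\ref{lem:predict}, and otherwise $W_k=\{0\}$.
\end{proof}

\begin{lemma}\label{lem:common}
Assume (U1). Fix an admissible list, $\eta\in[n^{-10},1]$, and subspaces $W_k\subset U$. There is a subspace $U'\subset U$ with $\dim U'\lesssim\ell K^2\,\E_k\dim W_k$ such that, for all $\theta>0$,
\[
\Psi(C_4\ell^2\theta,U')\ge\E_k\,\Phi\bigl(\theta/\delta(k,U,W_k)\bigr)-C_4\ell^3m/K^2 .
\]
\end{lemma}

\begin{proof}
For a subspace $V\subset U$, define operators on $V$ by
\[
\mathbf S_k:=I+\eta^{-2}\Pi_V\Pi_{W_k}\Pi_V,\qquad\mathbf T_k:=I-\mathbf S_k^{-1}\succeq0 .
\]
The potential $\E_k\ln\det\mathbf S_k$ is non-negative, and for $V=U$ it is $O(\ell\,\E_k\dim W_k)$.

Start with $V=U$. If a unit vector $v\in V$ has $\E_kv^\top\mathbf T_kv>K^{-2}$, replace $V$ by $V\cap v^\perp$. Each $\mathbf S_k$ is replaced by its compression to $v^\perp$. By Cramer's rule, its determinant is multiplied by $v^\top\mathbf S_k^{-1}v=1-v^\top\mathbf T_kv$. So the potential drops by at least $K^{-2}$. After $O(\ell K^2\E_k\dim W_k)$ steps we reach a subspace $V$ with
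\begin{equation}\label{eq:flat}
\E_k\abs{\mathbf T_k^{1/2}v}^2\le\abs v^2/K^2\qquad\text{for all }v\in V.
\end{equation}
Put $U':=U\cap V^\perp$.

Apply Lemma~\ref{lem:hubs} to the points $\Pi_Vp_i$. Call $i$ \emph{bad} for column $k$ if, for some $w\in H(i)$, the vector $v=\Pi_V(p_i-p_w)$ satisfies
\[
\abs{\mathbf T_k^{1/2}v}>\abs v/(14\ell)\qquad\text{or}\qquad\abs{a_k^\top v}>\ell\abs v .
\]
By \eqref{eq:flat}, Markov's inequality and (U1), the average number of bad indices is $O(\ell^3m/K^2)$.

Suppose that neither endpoint of $e$ is bad for $k$, and let $y:=\Pi_V\hat e$. The triangle inequality through the index $w$ of Lemma~\ref{lem:hubs} gives
\[
\abs{\mathbf T_k^{1/2}y}\le\abs y/2,\qquad\abs{a_k^\top y}\le7\ell^2\abs y .
\]
The first bound implies $\abs y\le2\abs{\mathbf S_k^{-1/2}y}$. The operators $\mathbf S_k^{-1/2}\Pi_V\Pi_{W_k}$ and $\mathbf S_k^{-1/2}$ have norms at most $\eta$ and $1$, respectively. Writing $y=\Pi_V\Pi_{W_k}\hat e+\Pi_V(\hat e-\Pi_{W_k}\hat e)$, we obtain
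\[
\abs y\le2\bigl(\eta+\dist(\hat e,W_k)\bigr).
\]
Since $\Pi_{U'}\hat e=\Pi_U\hat e-y$ and $W_k\subset U$,
\[
\delta_e(k,U',U')\le\eta+\abs{a_k^\top\Pi_U\hat e}+\abs{a_k^\top y}+\dist(\hat e,U)+\abs y\lesssim\ell^2\,\delta_e(k,U,W_k).
\]
Take an optimal fractional matching for the capacities $\theta/\delta(k,U,W_k)$, and delete all pairs with a bad endpoint. This loses at most one unit for each bad index. What remains is feasible for the capacities $C_4\ell^2\theta/\delta(k,U',U')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
We first prove (U1). Let $s:=\lceil D/K^3\rceil\ge n+d$. There are at most $(eK^3)^s$ submatrices with $s$ columns. By (F1), all of them have $\sigma_1^2\le9s\ell$, except with probability $(eK^3)^se^{-s\ell/2}\le e^{-2(n+d)}$. On this event, fewer than $s$ columns can satisfy $\abs{a_k^\top v}>\ell\abs v$. The same bound on $\sigma_1$ then shows that at most $9s/(t^2\ell)\le D/(K^2t)$ columns satisfy $\abs{a_k^\top v}>t\ell\abs v$.

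For (U2), assume also the event of Lemma~\ref{lem:uniform}. Fix an admissible list and a power of two $\eta\in[n^{-10},1]$. Start with $\theta=2\eta$ and with $U$ equal to the span of the $\hat e$, so that $\dim U\le\min\{m,2n\}$.

As long as $u=\dim U>K^4$, apply Lemma~\ref{lem:uniform}(1) and then Lemma~\ref{lem:common}. They give a subspace $U'$ of dimension $O(\ell u/K^2)\le u/K$ and a power of two $\theta'\in[\theta,\ell^5\theta]$ with
\[
\Psi(\theta',U')\ge\Psi(\theta,U)-O(\ell^3m/K^2).
\]
The number $J$ of these steps satisfies $K^J\le m$. Thus $J\le\ell$ and $\ell^{5J}\le m^{5/(3g)}\le m^\alpha$. In particular, $\theta$ stays in the range allowed by Lemma~\ref{lem:uniform}. At the end, \eqref{eq:start} and Lemma~\ref{lem:uniform}(2) give
\[
\E_k\nu_k(\eta)\le2C_2\ell\eta\,m^{2+\alpha}+O(\ell^4m/K^2)\le\tfrac12\ell^2\eta\,m^{2+\alpha}+\frac m{2K}.
\]
For general $\eta\le1$, round $\eta$ up to the least power of two in $[n^{-10},1]$ that is at least $\eta$. If $\eta\geq n^{-10}$, this at most doubles it. If $\eta<n^{-10}$, the first term becomes at most $\ell^2n^{-10}m^{2+\alpha}\le m/(2K)$. For $\eta>1$, (U2) is trivial.
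\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1]$, $n\ge n_0(\varepsilon)$, $d\ge1$ and
\[
D\ge(n+d)(\log n)^{C/\varepsilon}.
\]
Let $A\in\R^{d\times D}$ have independent standard normal entries. With probability at least $1-e^{-(n+d)}$, for all $X,Y\in\R^{n\times d}$ at least half of the columns satisfy
\begin{equation}\label{eq:main}
\norm{\sort{Xa_k}-\sort{Ya_k}}_1\ge n^{-1-\varepsilon}\dist_1(X,Y),
\end{equation}
and $\beta_A$ has $1$-distortion at most $4n^{1+\varepsilon}$ and $2$-distortion at most $3n^{3/2+\varepsilon}$.
\end{theorem}

\begin{proof}
Take $g=\lceil18/\varepsilon\rceil$, so that $K^9=\ell^{27g}\le(\log n)^{C/\varepsilon}$. Proposition~\ref{prop:gauss} and Theorem~\ref{thm:blueprint} give \eqref{eq:main} and $\sigma_1(A)\le2\sqrt D$.

Sorting is $1$-Lipschitz in every $\ell_q$ norm. So we may take $c_+=\sqrt D\,\sigma_1(A)\le2D$ for $q=1$, and $c_+=\sigma_1(A)\le2\sqrt D$ for $q=2$. For $q=1$, \eqref{eq:main} gives $c_-=\frac D2n^{-1-\varepsilon}$. For $q=2$, it gives $c_-=\sqrt{D/2}\,n^{-3/2-\varepsilon}$, because $\norm{\cdot}_1\le\sqrt n\norm{\cdot}_2$ on $\R^n$ and $\dist_2\le\dist_1$.
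\end{proof}

\begin{remark}
For $d\ge n$, the map $\beta_A$ of Theorem~\ref{thm:main} has output dimension $nd(\log n)^{O(1/\varepsilon)}$. This is within a polylogarithmic factor of the input dimension, without the additional linear sketch used in \cite[Theorem 20]{DWTLB}.
\end{remark}

\subsection{A Universal Lower Bound for Few Projections}

The next result shows that the factor $n$ in Theorem~\ref{thm:main} is unavoidable when $d\geq n$. The reason is that a sorted vector can be approximately described with far fewer bits than an arbitrary one.

\begin{theorem}\label{thm:lower}
Let $d\ge2\log_2(8n)$ and $q\in\{1,2\}$. For every $A\in\R^{d\times D}$, the $q$-distortion of $\beta_A$ is at least
\[
\frac{n}{4608}\Bigl(\frac dD\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
We first construct many distant orbits. By a volume comparison, the unit ball contains $2^d$ points at mutual distances at least $1/2$. Form $n$ disjoint groups of $N=\lfloor2^d/n\rfloor$ of these points. Each word in $[N]^n$ determines a matrix whose $i$-th row comes from the $i$-th group. A Hamming ball of radius $n/2$ contains at most $2^nN^{n/2}$ words. We can therefore greedily select at least
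\[
(N/4)^{n/2}\ge2^{nd/4}>e^{nd/6}
\]
words, any two of which differ in more than $n/2$ positions. Any two of the corresponding matrices satisfy $\dist_q(X,Y)\ge n^{1/q}/4$.

Next we count their possible images. We may assume $A\neq0$ and scale it so that the best upper constant is $c_+=D^{1/q}$. Comparison with the zero matrix gives $\norm{\beta_A(X)}_q\le(nD)^{1/q}$ for each selected $X$, and so $\norm{\beta_A(X)}_1\le nD$. Divide $\beta_A(X)$ by a number $\tau>0$ and round its entries towards zero. The result is an integer matrix with sorted columns and $\ell_1$ norm at most $T:=nD/\tau$.

Each such column is determined by two integer partitions, formed by its positive and its negative entries. For $t>0$, we have
\[
-\sum_{j\ge1}\ln(1-e^{-tj})=\sum_{r\ge1}\frac1{r(e^{rt}-1)}\le\frac2t .
\]
The number of possible rounded matrices is thus at most
\[
e^{tT}\prod_{j\ge1}(1-e^{-tj})^{-2D}\le e^{tT+4D/t}.
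\]
For $t=2\sqrt{D/T}$, the right side is $\exp(4D\sqrt{n/\tau})$. It equals $e^{nd/6}$ when $\tau=576D^2/(nd^2)$.

For this $\tau$, two selected matrices $X\ne Y$ have the same rounded image. The entries of $\beta_A(X)$ and $\beta_A(Y)$ then differ by at most $2\tau$, so
\[
\norm{\beta_A(X)-\beta_A(Y)}_q\le2\tau(nD)^{1/q}\le8\tau\,c_+\dist_q(X,Y).
\]
The distortion is therefore at least $1/(8\tau)$.
\end{proof}

\section{Conclusions}

Polynomial stability of the sorting-based embedding needs far fewer than $n^2d$ projections. A Gaussian matrix with $(n+d)(\log n)^{O(1/\varepsilon)}$ columns has Frobenius distortion $O(n^{3/2+\varepsilon})$ and $1$-Wasserstein distortion $O(n^{1+\varepsilon})$. For $d\ge n$, the number of columns is optimal up to logarithmic factors, and with that many columns the exponent $1$ cannot be lowered.

Three questions remain. The first is the exponent of the Frobenius distortion in this regime, which lies between $1$ and $3/2$. The second is whether the additive term $n$ in the number of columns can be removed when $d$ is much smaller than $n$; it arises from describing the list in Lemma~\ref{lem:uniform}. Finally, our power of $\log n$ is large, so the result is asymptotic rather than practical. It would be interesting to know whether $O(d\log n)$ projections already give polynomial distortion.

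\appendix

\section{Background on Random Matrices and Sign Patterns}\label{app:tools}

\begin{itemize}
\item[(F1)] A $d\times s$ matrix with independent standard normal entries has $\sigma_1>\sqrt d+\sqrt s+t$ with probability at most $e^{-t^2/2}$, for every $t\geq0$ \cite{DS}.
\item[(F2)] Any $N\geq2$ points in a Euclidean space can be mapped into $\R^{O(\log N)}$ so that each distance is multiplied by a factor in $[1,2]$ \cite{JL}.
\item[(F3)] A family of $L$ polynomials of degree at most two in $N$ real variables has at most $(CL)^N$ sign patterns in $\{-,0,+\}^L$. This follows from Warren's bound on strict sign patterns \cite{War}, applied after replacing each polynomial $f$ by the pair $f\pm\epsilon$ for a small $\epsilon>0$.
\end{itemize}

\section{Proof of Lemma \ref{lem:hubs}}\label{app:hubs}

We recall the argument of \cite{TZ}. Let $h:=\lceil\log_2m\rceil$, so that $2h+1\le7\ell$. Permute $[m]$ uniformly at random, and let $L_r$ consist of the first $\lceil m/2^r\rceil$ indices, for $0\le r\le h$. Then $L_0=[m]$ and $L_h$ has one element.

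For each $i$, rank the indices by the distance of their points from $p_i$, breaking ties in a fixed way. Let $H(i)$ contain $L_h$ and, for each $r<h$, all elements of $L_r$ that $i$ ranks no later than the first element of $L_{r+1}$. Given $L_r$, the set $L_{r+1}$ is a uniformly random subset of at least half its size. So each $r$ contributes at most two elements in expectation. Some permutation therefore gives $\sum_i\abs{H(i)}\le(2h+1)m$.

Given $i$ and $j$, let $i_0,i_1,\dots$ alternate between them. Let $w_r$ be the element of $L_r$ that $i_r$ ranks first, so that $w_r\in H(i_r)$ and $p_{w_0}=p_{i_0}$. If $w_r\notin H(i_{r+1})$, then
\[
\abs{p_{i_{r+1}}-p_{w_{r+1}}}\le\abs{p_{i_{r+1}}-p_{w_r}}\le\abs{p_i-p_j}+\abs{p_{i_r}-p_{w_r}}.
\]
Let $r\le h$ be the first index with $w_r\in H(i_{r+1})$. It exists because $L_h$ lies in every $H(\cdot)$. Then $w_r\in H(i)\cap H(j)$ and $\abs{p_{i_r}-p_{w_r}}\le r\abs{p_i-p_j}$. The two distances in the lemma thus sum to at most $(2h+1)\abs{p_i-p_j}$. \qed

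\end{document}
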